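# CVaR HEDGING OF A NONTRADABLE RISK USING GAUSSIAN ISOPERIMETRY

Claude

*Autonomous unpublished manuscript*

We study how much conditional value-at-risk (CVaR) can be removed from a loss driven by observable but nontradable factors by trading a correlated asset. Trading is continuous, and prices are local martingales in a Brownian filtration. If the conditional tail probabilities of an integrable loss have instantaneous correlation at least $\rho$ with the traded assets, an explicit strategy brings its CVaR below a Gaussian distortion of its law. The bound is sharp for every law. It covers arbitrary functionals of one Brownian factor, and nondecreasing functionals of any number of them, provided each has correlation at least $\rho$ with one traded asset. For one factor with constant correlation, the bound is the exact optimum for every binary loss, and we find all cases of equality. For nonnegative losses in this model, it is within a factor $O(\log\frac1{1-\alpha})$ of the optimum as the confidence level $\alpha$ tends to 1, whereas period-by-period CVaR hedging can lose a power of $\frac1{1-\alpha}$. We also determine the minimal CVaR when the unhedgeable risk is conditionally Gaussian.

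KEY WORDS: CVaR, basis risk, incomplete market, noise stability, distortion risk measure.

## 1. INTRODUCTION

An energy company whose costs depend on the temperature is exposed to a factor that it can watch but cannot trade. It hedges with a proxy and needs to know how much risk will remain. For two criteria the answer is classical. Let the loss $L$ be a functional of a Brownian factor, and let the proxy be a martingale having constant correlation $\rho$ with that factor. Quadratic hedging (Föllmer and Sondermann 1986) leaves the variance $(1-\rho^2)\mathrm{Var}(L)$. Exponential utility with risk aversion $\gamma$ leads to the indifference price $\frac{1}{\gamma(1-\rho^2)}\log\mathbb E[e^{\gamma(1-\rho^2)L}]$; see Henderson (2002), Musiela and Zariphopoulou (2004), Tehranchi (2004) and, for bounds under stochastic correlation, Frei and Schweizer (2008).

To our knowledge, there is no counterpart for the CVaR, that is, for the problem

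$$\pi_\alpha(L):=\inf_\theta\ \mathrm{CVaR}_\alpha\Big(L-\int_0^T\theta_t.dX_t\Big),\tag{1.1}$$

where $X$ is the price process. Bardou, Frikha, and Pagès (2016), hereafter BFP, attack the discrete-time version of (1.1) by stochastic approximation. Their direct algorithm breaks down when there are many trading dates, so they introduce time-consistent surrogates. The most successful one, called M.D.H., minimizes the conditional CVaR of each hedged martingale increment of $L$. Its relation to the original problem is left open.

In complete markets, such problems reduce to the Neyman–Pearson lemma (Föllmer and Leukert 2000). In incomplete markets, there are dual characterizations (Rudloff 2007) and numerical methods based on stochastic control (Miller and Yang 2017; Hu, Pesenti, and Shi 2026). The closest explicit result we know is due to Kunz and Popp (2021). If a one-period loss is a positive price times an independent claim size, they show that it is optimal to hold a number of shares equal to the value-at-risk (VaR) of the claim size. Their argument needs a loss that is monotone in a single unhedgeable variable.

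We give a sharp answer that needs no such structure. Assume that $X$ is a local martingale in a Brownian filtration. Let $\Phi$ be the standard normal distribution function and $N_1,N_2$ independent standard normal variables. For $\alpha,\rho\in(0,1)$ and $L$ integrable, set $q(x):=\mathrm{VaR}_{\Phi(x)}(L)$ and

$$\Psi_{\alpha,\rho}(L):=\mathbb E\Big[q\big(\rho N_1+\sqrt{1-\rho^2}\,N_2\big)\ \Big|\ N_2>\Phi^{-1}(\alpha)\Big].\tag{1.2}$$

This quantity depends only on the law of $L$. It equals $\mathrm{CVaR}_\alpha(L)$ at $\rho=0$ and $\mathbb E[L]$ at $\rho=1$. Our main result, Theorem 2.7, is that

$$\pi_\alpha(L)\le\Psi_{\alpha,\rho}(L)\tag{1.3}$$

whenever the conditional probabilities of the events $\{L>s\}$ have instantaneous correlation at least $\rho$ with the traded assets. A pathwise average of this condition suffices. The strategy is explicit: one hedges each event $\{L>s\}$ quadratically and rescales that hedge by a closed-form factor.

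For a loss driven by one factor with constant correlation $\rho$, we obtain three further results.

First, (1.3) is an equality for every binary loss, however path-dependent, and for some loss of every prescribed law. We identify all cases of equality. For every nonnegative loss, the two sides differ by at most a factor $O(\log\frac1{1-\alpha})$ as $\alpha\to1$ (Theorem 2.9).

Second, we find the behavior of the minimal CVaR of nonnegative losses as $\alpha\to1$, under conditions on the tail of $L$ alone (Theorem 3.1). For normal or exponential tails, it is equivalent to a VaR of $L$ at tail probability $(1-\alpha)^{1-\rho^2+o(1)}$. For power tails, hedging raises the effective tail index from $\gamma$ to $1+\frac{\gamma-1}{1-\rho^2}$. Both statements persist under a deterministic Sharpe ratio if wealth must stay nonnegative. By contrast, for square-integrable losses and a Bachelier or Black–Scholes martingale proxy, the high-frequency limit of M.D.H. retains at least the fraction $1-\rho^2$ of $\mathrm{CVaR}_\alpha(L)-\mathbb E[L]$ (Proposition 3.2).

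Third, we find the first-order behavior of $\pi_\alpha(L)$ as $\rho\to1$ for every square-integrable loss. It follows from an exact formula for conditionally Gaussian unhedgeable risk (Theorem 3.3), which also covers the consumption example of BFP.

These results have limits. We have no closed form for a general loss at fixed $\alpha$ and $\rho$, and (1.3) can fail when prices jump (Remark 2.10).

Inequality (1.3) contains the noise stability theorem of Borell (1985), and we borrow two ideas from proofs of that theorem. Eldan (2015) couples the conditional probability of a set with that of a half-space by a time change, and Proposition 2.4 is a pathwise form of this coupling. Our treatment of equality uses the Gaussian copula as a Bellman function, following Mossel and Neeman (2015).

Section 2 constructs the hedge and studies its optimality. Section 3 contains the asymptotic results and the comparison with M.D.H. Section 4 treats two examples from energy markets. The longer proofs are in the Appendix.

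*Notations:*

- We write $y:=1-\alpha$, $z:=\Phi^{-1}(\alpha)$ and $\bar\rho:=\sqrt{1-\rho^2}$.
- We set $\varphi:=\Phi'$, $I:=\varphi\circ\Phi^{-1}$ and $\kappa_\alpha:=\varphi(z)/y=\mathrm{CVaR}_\alpha(N_1)$.
- $\Gamma(p,u):=\mathbb P\big(\rho N_1+\bar\rho N_2\le\Phi^{-1}(p),\,N_2\le\Phi^{-1}(u)\big)$ is the Gaussian copula with correlation $\bar\rho$.

## 2. THEORETICAL ASPECTS OF CVaR HEDGING WITH A PROXY

### 2.1. Background on Gains and Duality

Let $(\mathcal G_t)_{t\le T}$ be the augmented filtration of an $n$-dimensional Brownian motion $\beta$. The price process is an $\mathbb R^d$-valued local martingale, $dX=\Sigma\,d\beta$. Let $\Pi_t$ be the orthogonal projection onto the row space of $\Sigma_t$. For a local martingale $N=N_0+\int\eta.d\beta$, put

$$N^\parallel:=\int\Pi\eta.d\beta,\qquad N^\perp:=N-N_0-N^\parallel .$$

Then $N^\parallel$ is a stochastic integral with respect to $X$, namely the quadratic hedge of $N$. We identify an integrable random variable with the martingale it generates, and set

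$$\mathcal K:=\{H\in L^1:\ \mathbb E[H]=0,\ H^\perp=0\},\qquad\mathcal Y:=\{Y\in L^\infty:\ Y^\parallel=0\}.$$

The set $\mathcal K$ consists of the terminal gains of strategies whose gain process is a martingale. The infimum in (1.1) is taken over these strategies.

The *one-factor model* is the case where $\beta=(W,W^\perp)$, $dX=v_t\,dW$ with $v_t\ne0$, and the factor is $B=\rho W+\bar\rho W^\perp$. A *one-factor loss* is an integrable $\sigma(B)$-measurable variable. A negative correlation is handled by changing the sign of $W$.

We use the representation of Rockafellar and Uryasev (2000) and its standard dual form: for $L\in L^1$,

$$\mathrm{CVaR}_\alpha(L)=\min_{\xi\in\mathbb R}\Big\{\xi+\frac1y\mathbb E[(L-\xi)_+]\Big\}=\max\Big\{\frac1y\mathbb E[YL]:\ 0\le Y\le1,\ \mathbb E[Y]=y\Big\}.\tag{2.1}$$

LEMMA 2.1. *A variable $H\in L^1$ belongs to $\mathcal K$ if and only if $\mathbb E[HY]=0$ for all $Y\in\mathcal Y$. Moreover, for $L\in L^1$,*

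$$\pi_\alpha(L)=\max\Big\{\frac1y\mathbb E[YL]:\ Y\in\mathcal Y,\ 0\le Y\le1,\ \mathbb E[Y]=y\Big\}.\tag{2.2}$$

*Proof.* If $H\in\mathcal K$ and $Y\in\mathcal Y$, then $H_tY_t$ is a local martingale of class (D) starting from 0, so $\mathbb E[HY]=0$.

Conversely, let $H$ annihilate $\mathcal Y$. Then $\mathbb E[H]=0$. Let $\tau\le T$ be the first time $|H|$ or $|H^\perp|$ reaches a given level. Taking $Y=H^\perp_\tau$ gives $0=\mathbb E[H_\tau H^\perp_\tau]=\mathbb E\langle H^\perp\rangle_\tau$. Hence $H^\perp=0$.

The set of variables $Y$ in (2.1) is convex and weak-* compact. By the minimax theorem, we may exchange $\inf_H$ and $\max_Y$ in $\mathbb E[Y(L-H)]$. The infimum over $H\in\mathcal K$ equals $\mathbb E[YL]$ if $Y\in\mathcal Y$. Otherwise it is $-\infty$, as multiples of $H=Y_T^\parallel$ show. □

REMARK 2.2. If $X$ is a square-integrable martingale, $\pi_\alpha(L)$ is the limit as $M\to\infty$ of the minimal CVaR over bounded strategies with $M$ equally spaced trading dates. Indeed, by stopping, bounded gains are $L^1$-dense in $\mathcal K$. They are in turn $L^2$-limits of gains of bounded step strategies on these grids, and the CVaR is Lipschitz on $L^1$.

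### 2.2. Definition and Properties of Gaussian Scores

DEFINITION 2.3. A *score* is a martingale $G$ with $G_0=0$ and $\langle G\rangle_T=1$ a.s.

For a score, $\exp(iuG+u^2\langle G\rangle/2)$ is a bounded martingale for every real $u$. Hence, given $\mathcal G_t$, the variable $G_T-G_t$ is centered normal with variance $1-\langle G\rangle_t$. In particular $G_T$ is standard normal. The next result says that every event is a half-space for a suitable score.

PROPOSITION 2.4. *Let $A\in\mathcal G_T$ with $0<\mathbb P(A)<1$, and let $x:=-\Phi^{-1}(\mathbb P(A))$. There is a unique score $G$ such that $A=\{G_T>x\}$ a.s. If $p_t:=\mathbb P(A|\mathcal G_t)$ and $\tau$ is the exit time of $p$ from $(0,1)$, then*

$$G_t=\int_0^{t\wedge\tau}e^{-K_u/2}\,\frac{dp_u}{I(p_u)},\qquad K_t:=\int_0^t\frac{d\langle p\rangle_u}{I(p_u)^2}.\tag{2.3}$$

*Proof.* For $t<\tau$, put $a_t:=\Phi^{-1}(p_t)$. Itô's formula gives $da=dp/I(p)+\frac12a\,dK$. With $G$ defined by (2.3), it follows that

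$$e^{-K_t/2}a_t=a_0+G_t,\qquad\langle G\rangle_t=1-e^{-K_t},\qquad t<\tau.\tag{2.4}$$

The bracket is bounded, so $G$ is a continuous square-integrable martingale on $[0,T]$.

As $t\uparrow\tau$, $a_t$ tends to $+\infty$ on $A$ and to $-\infty$ off $A$, while $G_t$ converges. By (2.4), this forces $K_t\to\infty$, so $G$ is a score. The same identity shows that $G_T\ge x$ on $A$ and $G_T\le x$ off $A$. Since $G_T$ has no atom, $A=\{G_T>x\}$ a.s.

Let $G'$ be another such score. Then $a_t=(G'_t-x)/\sqrt{1-\langle G'\rangle_t}$ until $\langle G'\rangle$ reaches 1, and that time is $\tau$. Comparing martingale parts gives $dp/I(p)=dG'/\sqrt{1-\langle G'\rangle}$. Hence $e^{-K}=1-\langle G'\rangle$ and $G'=G$. □

By uniqueness, any score $G$ is the score of each event $A=\{G_T>x\}$, and (2.3) gives $dp=I(p)e^{K/2}dG$ before $\tau$. Consequently,

$$G^\perp=0\ \Rightarrow\ \mathbf 1_A-\mathbb P(A)\in\mathcal K,\qquad\qquad G^\parallel=0\ \Rightarrow\ \mathbf 1_A\in\mathcal Y.\tag{2.5}$$

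We define the *hedgeable fraction* of an event $A$ with score $G$ by

$$R(A):=\langle G^\parallel\rangle_T=\int_0^T\frac{d\langle p^\parallel\rangle_t}{d\langle p\rangle_t}\,d\langle G\rangle_t .$$

This random variable is a pathwise average of the squared instantaneous correlation between $p$ and the traded assets.

LEMMA 2.5. *Let $G$ be a score with $\langle G^\parallel\rangle_T\ge\rho^2$ a.s. There are scores $U,V$ such that $G=\rho U+\bar\rho V$, $U^\perp=0$, and $U_T,V_T$ are independent.*

*Proof.* Let $\zeta$ be the first time $\langle G^\parallel\rangle$ reaches $\rho^2$. Put $U_t:=G^\parallel_{t\wedge\zeta}/\rho$ and $V:=(G-\rho U)/\bar\rho$. Since $\langle G,U\rangle=\rho\langle U\rangle$, we get $\langle U,V\rangle=0$ and $\langle U\rangle_T=\langle V\rangle_T=1$. Thus $aU+bV$ is a score whenever $a^2+b^2=1$, so $(U_T,V_T)$ is a standard normal vector. □

### 2.3. An Explicit Hedging Strategy

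ASSUMPTION 2.6. *The loss $L$ is integrable, and $R(\{L>s\})\ge\rho^2$ a.s. for every $s$ such that $0<\mathbb P(L>s)<1$.*

Put $x_s:=\Phi^{-1}(\mathbb P(L\le s))\in[-\infty,\infty]$, so that $q(x)>s$ if and only if $x>x_s$. When $x_s$ is finite, let $U^s,V^s$ be given by Lemma 2.5 for the score of $\{L>s\}$. Then

$$\{L>s\}=\{\rho U^s_T+\bar\rho V^s_T>x_s\}.$$

The hedge freezes the second coordinate at its $\alpha$-quantile:

$$D_s:=\{\rho U^s_T+\bar\rho z>x_s\},\qquad w:=\int_{\mathbb R}\big(\mathbf 1_{D_s}-\mathbf 1_{\{s<0\}}\big)\,ds.\tag{2.6}$$

We set $D_s=\Omega$ if $x_s=-\infty$ and $D_s=\varnothing$ if $x_s=+\infty$. Conditional expectations and stochastic integrals depending measurably on a parameter have jointly measurable versions (Stricker and Yor 1978), and we use those.

Finally, let $q_\rho(v):=\mathbb E[q(\rho N_1+\bar\rho v)]$. This expectation converges absolutely, because $q(N_1)$ has the law of $L$ and the density of $\rho N_1+\bar\rho v$ is bounded by a multiple of $\varphi$.

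THEOREM 2.7. *Under Assumption 2.6, $H:=w-q_\rho(z)$ belongs to $\mathcal K$, and*

$$\mathbb E[(L-w)_+]\le\mathbb E\big[(q_\rho(N_2)-q_\rho(z))_+\big].\tag{2.7}$$

*Consequently,*

$$\pi_\alpha(L)\le\mathrm{CVaR}_\alpha(L-H)\le\Psi_{\alpha,\rho}(L).$$

*Proof.* Let $L^*:=q(\rho N_1+\bar\rho N_2)$ and $w^*:=q(\rho N_1+\bar\rho z)$. By Lemma 2.5, for each $s$,

$$(\mathbf 1_{\{L>s\}},\mathbf 1_{D_s})\quad\text{has the law of}\quad(\mathbf 1_{\{L^*>s\}},\mathbf 1_{\{w^*>s\}}).$$

In particular $\mathbb E\int|\mathbf 1_{D_s}-\mathbf 1_{\{s<0\}}|\,ds=\mathbb E|w^*|<\infty$. So $w$ is integrable, with mean $q_\rho(z)$.

Let $Y\in\mathcal Y$. By (2.5) and Lemma 2.1, $\mathbb E[Y\mathbf 1_{D_s}]=\mathbb E[Y]\,\mathbb P(D_s)$. Integrating in $s$ gives $\mathbb E[YH]=0$. Hence $H\in\mathcal K$, again by Lemma 2.1.

Next, $L-w=\int(\mathbf 1_{\{L>s\}}-\mathbf 1_{D_s})\,ds$, so

$$\mathbb E[(L-w)_+]\le\int\mathbb P(\{L>s\}\setminus D_s)\,ds=\int\mathbb P(w^*\le s<L^*)\,ds=\mathbb E[(L^*-w^*)_+].$$

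Since $q$ is nondecreasing, $(L^*-w^*)_+=(L^*-w^*)\mathbf 1_{\{N_2>z\}}$. The mean of this variable is the right-hand side of (2.7), and it also equals $y(\Psi_{\alpha,\rho}(L)-q_\rho(z))$. We conclude by taking $\xi=q_\rho(z)$ in (2.1). □

The payoff $w$ lies between the essential bounds of $L$. For $L\ge0$, (2.7) therefore also bounds the shortfall risk of Föllmer and Leukert (2000) with capital $q_\rho(z)$. Note also that

$$\Psi_{\alpha,\rho}(L)=\int_{\mathbb R}\big(\psi(\mathbb P(L>s))-\mathbf 1_{\{s<0\}}\big)\,ds,\qquad\psi(p):=\frac{\Gamma(p,y)}{y},\tag{2.8}$$

so $\Psi_{\alpha,\rho}$ is a distortion risk measure.

The following proposition, proved in the Appendix, gives two large classes of examples.

PROPOSITION 2.8. *An integrable loss $L$ satisfies Assumption 2.6 in each of the following cases.*

*(i) $L$ is measurable with respect to a real $(\mathcal G_t)$-Brownian motion $B$ such that $d\langle B^\parallel\rangle_t\ge\rho^2dt$. In this case, every nontrivial event of $\sigma(B)$ has a score $\int h\,dB$ with $h$ predictable for the filtration of $B$.*

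*(ii) $L$ is a nondecreasing Borel functional of the paths of $e_1.\beta,\dots,e_m.\beta$, where $e_0,\dots,e_m$ are fixed unit vectors with $\Pi e_0=e_0$ and $e_i.e_0\ge\rho$.*

Case (i) includes degree-day contracts in one-factor temperature models, and volatility derivatives when the volatility is driven by one Brownian motion. Case (ii) includes a basket of any size hedged with a single index.

For a one-factor loss, the score of $\{L>s\}$ is $\int h^sdB$, and $U^s=\int h^sdW$, $V^s=\int h^sdW^\perp$. Write $p^s_t:=\mathbb P(L>s|\mathcal G_t)$ and $w^s_t:=\mathbb P(D_s|\mathcal G_t)$. Applying (2.3) to both events shows that, until $p^s$ reaches 0 or 1,

$$dw^s_t=\frac{I(w^s_t)}{\rho\,I(p^s_t)}\,d(p^s)^\parallel_t,\qquad w_0^s=\Phi\Big(\frac{\bar\rho z-x_s}{\rho}\Big).\tag{2.9}$$

The only inputs are the conditional tail probabilities and their quadratic hedges. No optimization over strategies is required.

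### 2.4. Optimality in the One-Factor Model

THEOREM 2.9. *Consider the one-factor model, and let $L$ be a one-factor loss.*

*(i) For every $A\in\sigma(B)$,*

$$\pi_\alpha(\mathbf 1_A)=\frac{\Gamma(\mathbb P(A),1-\alpha)}{1-\alpha}.$$

*(ii) We have $\pi_\alpha(L)=\Psi_{\alpha,\rho}(L)$ if and only if $L=q(G_T)$ a.s. for some score $G=\int h\,dB$. In particular, the bound is attained for every integrable law, by $q(B_T/\sqrt T)$.*

*(iii) If $L\ge0$, then*

$$\pi_\alpha(L)\le\Psi_{\alpha,\rho}(L)\le\Big(3+\log\frac1{\Phi(-z/\bar\rho)}\Big)\,\pi_\alpha(L).$$

The factor in (iii) is equivalent to $\bar\rho^{-2}\log\frac1{1-\alpha}$ as $\alpha\to1$.

*Proof.* Suppose $L=q(G_T)$ with $G=\int h\,dB$. The scores $U=\int h\,dW$ and $V=\int h\,dW^\perp$ are orthogonal, so $(U_T,V_T)$ is a standard normal vector. By (2.5), $Y=\mathbf 1_{\{V_T>z\}}$ is admissible in (2.2), and it gives the value $\Psi_{\alpha,\rho}(L)$. Together with Theorem 2.7, this proves sufficiency in (ii). By Propositions 2.4 and 2.8, every $\mathbf 1_A$ has this form, which proves (i). Necessity in (ii) is proved in the Appendix.

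For (iii), let $\pi:=\pi_\alpha(L)$ and $p_*:=\Phi(-z/\bar\rho)$. Since $\pi\ge\mathbb E[L]$, we may assume $\pi>0$. From $L\ge s\mathbf 1_{\{L>s\}}$ and (i), we get $\psi(\mathbb P(L>s))\le\min(1,\pi/s)$. Thus the part of the integral (2.8) over $[0,\pi/p_*]$ is at most $\pi(1+\log(1/p_*))$.

Let $A:=\{L>\pi/p_*\}$. As $\psi(p)\le p/y$, the rest of the integral is at most $\mathbb E[L\mathbf 1_A]/y$. It remains to bound this by $2\pi$ when $\mathbb P(A)>0$.

Markov's inequality gives $\mathbb P(A)\le p_*$. So the score $G=\int h\,dB$ of $A$ satisfies $\bar\rho G_T>z$ on $A$. Write $W^\perp=\bar\rho B+\rho B'$, where $B'$ is a Brownian motion independent of $B$, and let $V=\int h\,dW^\perp$. On $A$,

$$\mathbb P(V_T>z\,|\,B)=\Phi\big((\bar\rho G_T-z)/\rho\big)\ge\tfrac12 .$$

Taking $Y=\mathbf 1_{\{V_T>z\}}$ in (2.2) gives $\pi\ge\mathbb E[L\mathbf 1_A]/(2y)$. □

REMARK 2.10. If $A\in\sigma(B)$ and $E\in\sigma(W^\perp)$, then $\mathbf 1_E\in\mathcal Y$. So (2.2) and (1.3) give $\mathbb P(A\cap E)\le\Gamma(\mathbb P(A),\mathbb P(E))$. This is Borell's inequality for the $\bar\rho$-correlated Brownian motions $B$ and $W^\perp$.

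Continuity of paths cannot be dropped. In a one-period market, let the loss be $\mathbf 1_A$ and the price increment $\mathbf 1_E-y$, where $A$ and $E$ have probability $y$ and correlation $\rho$. Then $\mathbb P(A|E^c)=y(1-\rho)$. Conditioning on $E$ in (2.1) shows that the minimal CVaR is at least $(1-y)(1-\rho)$. In contrast, $\Gamma(y,y)/y\to0$ as $y\to0$.

## 3. ASYMPTOTIC AND COMPUTATIONAL ASPECTS

### 3.1. Confidence Levels Close to One

In this subsection only, we add a risk premium to the one-factor model. We take $dX=v_t(dW+\lambda_t\,dt)$, where $\lambda$ is deterministic and $\Lambda^2:=\int_0^T\lambda_t^2dt<\infty$.

If $\Lambda>0$, the unconstrained infimum is $-\infty$. Indeed, for large $c$ the event $E=\{\int\lambda\,dW<-c\}$ has a replication price above $\mathbb P(E)/y$, so selling $\mathbf 1_E$ has negative CVaR. For $L\ge0$ we therefore impose the usual solvency constraint and consider

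$$\pi^+_\alpha(L):=\inf\Big\{w_0+\frac1y\mathbb E[(L-w_T)_+]:\ w=w_0+\int\theta\,dX\ge0\Big\}.$$

THEOREM 3.1. *Let $L\ge0$ be a one-factor loss that is not a.s. zero. If $\Lambda=0$, then $\pi_\alpha^+(L)=\pi_\alpha(L)$. For any $\Lambda$, the following hold as $\alpha\to1$.*

*(i) If $q(x+1)/q(x)\to1$ as $x\to\infty$, then $\pi_\alpha^+(L)\sim q(\bar\rho z)=\mathrm{VaR}_{\Phi(\bar\rho z)}(L)$.*

*(ii) If $q(x+1)/q(x)$ is bounded as $x\to\infty$, then $\pi^+_\alpha(L)/q(\bar\rho z)$ stays between two positive constants.*

*(iii) If $\mathbb P(L>s)=s^{-\gamma+o(1)}$ as $s\to\infty$, with $\gamma>1$, then*

$$\pi^+_\alpha(L)=(1-\alpha)^{-\frac{1-\rho^2}{\gamma-\rho^2}+o(1)}.$$

The proof is in the Appendix. Case (i) covers normal, gamma and Weibull tails, and case (ii) covers lognormal tails. Note that $1-\Phi(\bar\rho z)=(1-\alpha)^{1-\rho^2+o(1)}$. No assumption is made on how $L$ depends on the path of $B$.

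### 3.2. Comparison with the Martingale Decomposition Hedge

We return to martingale prices. Let $t_k=kT/M$ and $L_t=\mathbb E[L|\mathcal G_t]$. The M.D.H. strategy, defined by criterion (3.25) of BFP, chooses $\theta_k$ to minimize the CVaR of $\Delta L_k-\theta_k\Delta X_k$ conditionally on $\mathcal G_{t_{k-1}}$. Let $H^M$ be its terminal gain.

PROPOSITION 3.2. *In the one-factor model, let $X$ be $W$ or a driftless geometric Brownian motion driven by $W$. Let $L=\mathbb E[L]+\int_0^T\sigma\,dB$ be a square-integrable one-factor loss. Then $H^M$ converges in $L^2$ to the quadratic hedge $\rho\int_0^T\sigma\,dW$, and*

$$\lim_{M\to\infty}\mathrm{CVaR}_\alpha(L-H^M)\ge\rho^2\,\mathbb E[L]+(1-\rho^2)\,\mathrm{CVaR}_\alpha(L).\tag{3.1}$$

The proof is in the Appendix. Since $\mathrm{CVaR}_\alpha(L)\ge q(z)$, Theorem 3.1 shows that the ratio of this limit to $\pi_\alpha(L)$ tends to infinity as $\alpha\to1$ for every nondegenerate lognormal one-factor loss. For nonnegative one-factor losses with tail index $\gamma>2$, the ratio grows at least like a power of $\frac1{1-\alpha}$. The strategy (2.9) loses at most a logarithm.

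### 3.3. Conditionally Gaussian Risk and Correlations Close to One

Let $\sigma$ be a square-integrable process that is predictable for the filtration $(\mathcal F_t)$ of a real Brownian motion. Define

$$\|\sigma\|_*:=\sup\Big\{\mathbb E\int_0^T\sigma_th_t\,dt:\ h\ \text{is }(\mathcal F_t)\text{-predictable},\ \int_0^Th_t^2\,dt\le1\ \text{a.s.}\Big\}.$$

The supremum is unchanged if we require $\int_0^Th^2dt=1$. To see this, replace $h$ on $(T-\varepsilon,T]$ by the $\mathcal F_{T-\varepsilon}$-measurable constant that saturates the constraint, and let $\varepsilon\to0$.

THEOREM 3.3. *Let $\beta=(W,W^\perp)$ and $dX=v_t\,dW$ with $v_t\neq0$. Let $L\in L^2$ satisfy $L^\perp=\int\sigma\,dW^\perp$, where $\sigma$ is predictable for the filtration $(\mathcal F_t)$ of $W$. Then*

$$\pi_\alpha(L)=\mathbb E[L]+\kappa_\alpha\|\sigma\|_* .\tag{3.2}$$

*Moreover, set $\delta=T/M$ and $\sigma_k=\delta^{-1}\mathbb E[\int_{t_{k-1}}^{t_k}\sigma_t\,dt\,|\,\mathcal F_{t_{k-1}}]$. Then $\|\sigma\|_*=\lim_{M\to\infty}f_0$, where*

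$$f_M=0,\qquad f_{k-1}=\sqrt{\delta\sigma_k^2+\big(\mathbb E[f_k|\mathcal F_{t_{k-1}}]\big)^2}.\tag{3.3}$$

*Proof.* We use the fact that $W^\perp$ remains a Brownian motion when the whole path of $W$ is added to the initial information.

Let $Y=y+\int m\,dW^\perp$ be admissible in (2.2), and let $\bar m$ be the predictable projection of $m$ on $(\mathcal F_t)$. The increments of $W$ after $t$ are independent of $\mathcal G_t$, so $\bar m_t=\mathbb E[m_t|W]$ for almost every $t$.

Given $W$, the variable $\zeta:=\int_0^T\bar m\,dW^\perp$ is centered normal with variance $\nu^2:=\int_0^T\bar m^2dt$, and $Y$ has mean $y$. Therefore

$$\nu^2=\mathbb E[Y\zeta\,|\,W]\le\mathbb E[(\zeta-\nu z)_+\,|\,W]+\nu zy=\nu\varphi(z).$$

So $\nu\le\varphi(z)$ a.s., and

$$\mathbb E[YL]-y\,\mathbb E[L]=\mathbb E\int_0^T\bar m\sigma\,dt\le\varphi(z)\|\sigma\|_* .$$

Conversely, let $h$ be $(\mathcal F_t)$-predictable with $\int_0^Th^2dt=1$. By (2.5), $Y=\mathbf 1_{\{\int_0^Th\,dW^\perp>z\}}$ is admissible. Gaussian regression given $W$ yields $\mathbb E[YL]-y\,\mathbb E[L]=\varphi(z)\,\mathbb E\int_0^Th\sigma\,dt$. This proves (3.2).

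For (3.3), restrict $h$ to predictable step processes on the grid. By the Cauchy–Schwarz inequality, for $b,g\ge0$,

$$\max_{\delta h^2\le b}\Big\{\delta\sigma_kh+g\sqrt{b-\delta h^2}\Big\}=\sqrt b\,\sqrt{\delta\sigma_k^2+g^2}.$$

By backward induction, the value at $t_k$ with remaining budget $b$ is $\sqrt b\,f_k$. So $f_0$ is the supremum over step processes. Finally, any admissible $h$ is the $L^2$-limit of admissible step processes, obtained by using on each interval the average of $h$ over the preceding one. □

The number $\kappa_\alpha\sqrt\delta\,|\sigma_k|$ is the conditional CVaR of the one-period risk $\sigma_k\Delta W_k^\perp$. The M.D.H. criterion adds such one-period risks. For these losses, the true value combines them through the nested root-sum-of-squares (3.3), which involves no wealth variable.

COROLLARY 3.4. *Fix a square-integrable functional $L=\mathbb E[L]+\int_0^T\sigma\,dB$ of $B$. In the one-factor model, as $\rho\to1$,*

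$$\pi_\alpha(L)=\mathbb E[L]+\bar\rho\,\kappa_\alpha\|\sigma\|_*+o(\bar\rho),$$

*where $\|\sigma\|_*$ is taken in the filtration of $B$.*

*Proof.* Fix a Brownian motion $B'$ independent of $B$, and take $W=\rho B-\bar\rho B'$ and $W^\perp=\bar\rho B+\rho B'$. Let $\mathcal M_\rho$ be the set of square-integrable predictable $m$ such that $y+\int_0^Tm\,dW^\perp\in[0,1]$. These sets are uniformly bounded in $L^2$. By (2.2),

$$\frac{y}{\bar\rho}\big(\pi_\alpha(L)-\mathbb E[L]\big)=\max_{m\in\mathcal M_\rho}\mathbb E\int_0^Tm\sigma\,dt .$$

At $\rho=1$, Theorem 3.3 shows that the right-hand side equals $\varphi(z)\|\sigma\|_*$.

Weak limit points of elements of $\mathcal M_\rho$, as $\rho\to1$, lie in $\mathcal M_1$, because the $[0,1]$-valued variables form a weakly closed set. This gives the upper limit.

For the lower limit, fix $h$ predictable for the filtration of $B$, with $\int_0^Th^2dt=1$. The variables $\mathbf 1_{\{\int_0^Th\,dW^\perp>z\}}$ converge in $L^2$ as $\rho\to1$. So their integrands $m_\rho\in\mathcal M_\rho$ converge too, and $\mathbb E\int m_\rho\sigma\,dt\to\varphi(z)\,\mathbb E\int h\sigma\,dt$. □

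## 4. EXAMPLES

### 4.1. A Temperature Trigger

A company pays 1 if a weather event $A\in\sigma(B)$ of probability 1% occurs. It hedges with a martingale Black–Scholes gas price having correlation $\pm0.8$ with $B$. At $\alpha=99\%$, the unhedged CVaR is 1. By (3.1), the limit of M.D.H. leaves at least $0.366$. By Theorem 2.9, the optimum is $100\,\Gamma(0.01,0.01)\approx0.19$, whatever the definition of the event.

Observing the factor is essential. Suppose the gain $H$ must be $\sigma(W)$-measurable. Conditioning on $W$ in (2.1) gives

$$\mathrm{CVaR}_\alpha(\mathbf 1_A-H)\ge\mathbb E\big[\min\big(1,\mathbb P(A|W)/y\big)\big].$$

Let $A_j$ be the event that the fractional part of $jB_T$ is below $0.01$. Given $W$, the variable $B_T$ has a normal density, so $\mathbb P(A_j|W)\to0.01$ as $j\to\infty$. The minimal CVaR of a hedger who sees only prices therefore tends to 1. For a hedger who also sees the temperature, it tends to the value $0.19$ above.

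### 4.2. Consumption Hedging

The dynamic example of BFP has $T=1$ and $L=(S_1-11)(100-3\Theta_1)$, where the gas price and the temperature are

$$S_t=11e^{0.4W_t-0.08t},\qquad\Theta_1=11+6\int_0^1e^{-0.02(1-t)}\,\big(-0.8\,dW_t+0.6\,dW_t^\perp\big).$$

Integration by parts shows that Theorem 3.3 applies with $\sigma_t=-10.8\,e^{-0.02(1-t)}(S_t-11)$. The minimal CVaR at every confidence level is thus determined by the single number $\|\sigma\|_*$, which (3.3) computes with the gas price as the only state variable.

We have $\mathbb E[L]\approx62.73$ and, by the Cauchy–Schwarz inequality,

$$\|\sigma\|_*\le10.8\times11\times\Big(\frac{e^{0.16}-1}{0.16}-1\Big)^{1/2}<34.53 .$$

Since $\kappa_{0.95}<2.063$, we obtain $\pi_{0.95}(L)<134$ under continuous trading. The lowest value in Table 4.3 of BFP, obtained with 52 dates and quantization grids of size 10, is $210.1$.

## APPENDIX

### A.1. Proof of Proposition 2.8

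(i) For $A\in\sigma(B)$, Itô's representation theorem gives $dp=\eta\,dB$, with $\eta$ predictable for the filtration of $B$. By (2.3), the score is $\int h\,dB$ with $h$ predictable for the same filtration. Hence $R(A)=\int_0^Th^2\,d\langle B^\parallel\rangle\ge\rho^2$.

(ii) Let $A=\{L>s\}$ and write $\mathbf 1_A=\mathbb P(A)+\int_0^T\eta.d\beta$. Fix $t_1<t_2$ and a vector $e$ with $e.e_i\ge0$ for $1\le i\le m$. For $\varepsilon>0$, adding the drift $\varepsilon e\mathbf 1_{(t_1,t_2]}$ to $\beta$ cannot lower any path $e_i.\beta$, so it cannot lower $\mathbf 1_A$.

Apply the Cameron–Martin formula given $\mathcal G_{t_1}$ and differentiate at $\varepsilon=0$. This yields

$$0\le\mathbb E\big[\mathbf 1_A\,e.(\beta_{t_2}-\beta_{t_1})\,\big|\,\mathcal G_{t_1}\big]=\mathbb E\Big[\int_{t_1}^{t_2}e.\eta_t\,dt\,\Big|\,\mathcal G_{t_1}\Big].$$

Hence $e.\eta\ge0$ almost everywhere. Using a countable dense set of such vectors $e$ and Farkas' lemma, we get $\eta=\sum_i\eta_ie_i$ with $\eta_i\ge0$. Therefore

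$$|\Pi\eta|\ge\eta.e_0\ge\rho\sum_i\eta_i\ge\rho|\eta|,$$

and $R(A)\ge\rho^2$. □

### A.2. Proof of Necessity in Theorem 2.9(ii)

*Step 1.* Let $A\in\sigma(B)$ be nontrivial, with score $\int h\,dB$. Let $Y$ be admissible in (2.2), with $\mathbb E[Y\mathbf 1_A]=\Gamma(\mathbb P(A),y)$. We claim that $Y=\mathbf 1_{\{V_T>z\}}$, where $V=\int h\,dW^\perp$.

Use the notation of Proposition 2.4, and let $\zeta\le\tau$ be the exit time of $(p,Y)$ from $(0,1)^2$. Before $\zeta$, write $dp=I(p)k\,dB$ and $dY=I(Y)m\,dW^\perp$.

On the boundary of the square, $\Gamma(p,u)=pu$, and a coordinate that has reached 0 or 1 stays there. Hence $\mathbb E[Y\mathbf 1_A]=\mathbb E[\Gamma(p_\zeta,Y_\zeta)]$.

In the interior, let $g(p,u)>0$ be the standard bivariate normal density with correlation $\bar\rho$, evaluated at $(\Phi^{-1}(p),\Phi^{-1}(u))$. Differentiating $\Gamma_p=\Phi\big((\Phi^{-1}(u)-\bar\rho\Phi^{-1}(p))/\rho\big)$ and using symmetry gives

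$$\Gamma_{pp}=-\frac{\bar\rho g}{I(p)^2},\qquad\Gamma_{uu}=-\frac{\bar\rho g}{I(u)^2},\qquad\Gamma_{pu}=\frac g{I(p)I(u)}.$$

Since $d\langle B,W^\perp\rangle=\bar\rho\,dt$, Itô's formula and localization give

$$\mathbb E[Y\mathbf 1_A]=\Gamma(\mathbb P(A),y)-\frac{\bar\rho}2\,\mathbb E\int_0^\zeta g(p_t,Y_t)(k_t-m_t)^2dt .$$

So $m=k$ before $\zeta$. As $K=\int k^2dt$ and $h=e^{-K/2}k$, the computation leading to (2.4) gives

$$e^{-K_t/2}\Phi^{-1}(Y_t)=V_t-z,\qquad t<\zeta .$$

On $\{\zeta<\tau\}$ we would have $K_\zeta<\infty$, so both $p_\zeta$ and $Y_\zeta$ would lie in $(0,1)$, which is impossible. Thus $\zeta=\tau$ and $K_t\to\infty$ as $t\uparrow\zeta$. Since $V_\tau=V_T\neq z$ a.s., the claim follows.

*Step 2.* Suppose that $L$ is not constant and $\pi_\alpha(L)=\Psi_{\alpha,\rho}(L)$. Let $Y$ attain (2.2). By Theorem 2.9(i),

$$\mathbb E[Y\mathbf 1_{\{L>s\}}]\le\Gamma(\mathbb P(L>s),y)\qquad\text{for every }s.$$

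By (2.8), equality must hold for almost every $s$. For such $s$ with $x_s$ finite, Step 1 shows that $\int h^sdW^\perp$ is the score of $\{Y=1\}$. By uniqueness of scores, $h^s=h$ does not depend on $s$.

With $G=\int h\,dB$, we get $\{L>s\}=\{G_T>x_s\}=\{q(G_T)>s\}$ a.s. for almost every $s$. Hence $L=q(G_T)$. □

### A.3. Proof of Theorem 3.1

*Step 1: the case $\Lambda=0$.* Let $Y$ attain (2.2), and let $w$ be a nonnegative wealth process. Then $Y_tw_t$ is a nonnegative local martingale, so $\mathbb E[(L-w_T)_+]\ge\mathbb E[YL]-yw_0$. Hence $\pi^+_\alpha(L)\ge\pi_\alpha(L)$.

Conversely, take $\xi\in\mathbb R$ and $H\in\mathcal K$. If $\xi\ge0$, stopping $\xi+H_t$ when it reaches 0 does not increase the expected shortfall, by conditional Jensen's inequality. If $\xi<0$, then $\xi+\mathbb E[(L-\xi-H)_+]/y\ge\mathbb E[L]/y$, which is the value of $w\equiv0$. Hence $\pi^+_\alpha(L)\le\pi_\alpha(L)$.

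*Step 2: an upper bound.* Let $d\mathbb Q/d\mathbb P=\exp(-\int_0^T\lambda\,dW-\Lambda^2/2)$ and $\tilde W=W+\int\lambda\,dt$. The framework of Section 2 applies under $\mathbb Q$, with the Brownian motion $(\tilde W,W^\perp)$.

For a score $\int h\,dB$, put $U=\int h\,dW$, $\tilde U=\int h\,d\tilde W$ and $V=\int h\,dW^\perp$. Then $|\tilde U_T-U_T|\le\Lambda$, and $(\tilde U_T,V_T)$ is a standard normal vector under $\mathbb Q$.

In (2.6), replace $D_s$ by the larger event $\{\rho(\tilde U^s_T+\Lambda)+\bar\rho z>x_s\}$. The new payoff is nonnegative and dominates $w$. By the argument of Theorem 2.7 under $\mathbb Q$, it is replicable at the price $q_\rho(z+\rho\Lambda/\bar\rho)$. Thus

$$\pi^+_\alpha(L)\le\Psi_{\alpha,\rho}(L)+q_\rho(z+\rho\Lambda/\bar\rho)-q_\rho(z).\tag{A.1}$$

*Step 3: a lower bound.* Fix $k>0$ and $\delta\in(0,1)$, and set $C=\Lambda(k+2)+1$ and $z'=z-C$. We claim that for all large $z$ and all $|u|\le kz$,

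$$\pi^+_\alpha(L)\ge(1-\delta)\,\Phi(-u-\Lambda)\,q(\bar\rho z'+\rho u).\tag{A.2}$$

Let $x=\bar\rho z'+\rho u$, $s=q(x)$ and $m=\Phi(-u-\Lambda)$. We may assume $s>0$. Choose $A\in\sigma(B)$ with $A\subset\{L\ge s\}$ and $\mathbb P(A)=\Phi(-x)$. With $\tilde U,V$ built from its score, $A$ contains $\{V_T>z',\ \tilde U_T>u+\Lambda\}$.

Let $w$ be a nonnegative wealth process, and put $\varepsilon=m-w_0/s$. If $\varepsilon\le\delta m$, then $w_0\ge(1-\delta)ms$ and we are done. So assume $\varepsilon>\delta m$.

Put $f=\mathbf 1_A(1-w_T/s)_+\in[0,1]$. Then

$$(L-w_T)_+\ge sf,\qquad f\ge\mathbf 1_{\{V_T>z'\}}(\mathbf 1_A-w_T/s).$$

The process $\mathbb Q(V_T>z'|\mathcal G_t)\,w_t$ is a nonnegative $\mathbb Q$-local martingale. Hence $\mathbb E_{\mathbb Q}[f]\ge\varepsilon\Phi(-z')$.

Define $r$ by $\Phi(-r)=\varepsilon\Phi(-z')$. For large $z$ we have $z'\le r\le(k+2)z$, because $\delta\Phi(-kz-\Lambda)<\varepsilon\le1$. The Neyman–Pearson lemma gives $\mathbb E[f]\ge\Phi(-r-\Lambda)$.

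The normal hazard rate at $t\ge0$ lies between $t$ and $t+1$. So, for large $z$,

$$\log\frac{\Phi(-r)}{\Phi(-r-\Lambda)}\le\Lambda(r+\Lambda+1)\le Cz'\le\log\frac{\Phi(-z')}{\Phi(-z)}.$$

It follows that $\mathbb E[f]\ge\varepsilon y$. Therefore $w_0+\mathbb E[(L-w_T)_+]/y\ge w_0+s\varepsilon=sm$, which proves (A.2).

*Step 4: proof of (i) and (ii).* The lower bounds follow from (A.2) with $u$ fixed. For (i), we then let $u\to-\infty$ and $\delta\to0$.

For $z\ge0$, the law of $N_2-z$ given $N_2>z$ is stochastically smaller than that of $|N_2|$, since the hazard rate increases. Hence

$$\Psi_{\alpha,\rho}(L)\le\mathbb E\big[q(\bar\rho z+\rho N_1+\bar\rho|N_2|)\big].$$

Insert this in (A.1) and divide by $q(\bar\rho z)$. Under either hypothesis, there is $c$ such that $q(x+t)\le ce^{c|t|}q(x)$ for all $t$ and all large $x$. So the three terms are bounded. In case (i), each tends to 1 by dominated convergence, and the upper limit is $1+1-1=1$.

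*Step 5: proof of (iii).* Here $\log q(x)\sim x^2/(2\gamma)$ and $\log(1/y)\sim z^2/2$. Taking $u=\rho\bar\rho z/(\gamma-\rho^2)$ in (A.2) gives

$$\log\pi^+_\alpha(L)\ge\Big(\frac{\bar\rho^2}{\gamma-\rho^2}+o(1)\Big)\frac{z^2}2 .$$

For $1<\gamma'<\gamma$ we have $q(x)\le ce^{x^2/(2\gamma')}$. A Gaussian integration gives $q_\rho(v)\le c'e^{\mu v^2/2}$, with $\mu=\bar\rho^2/(\gamma'-\rho^2)<1$. Since $\mathbb E[e^{\mu N_2^2/2}\,|\,N_2>z]=O(e^{\mu z^2/2})$, (A.1) yields $\log\pi_\alpha^+(L)\le(\mu+o(1))z^2/2$. We conclude by letting $\gamma'\uparrow\gamma$. □

### A.4. Proof of Proposition 3.2

Let $\delta=T/M$. In both models we can write $\theta_k\Delta X_k=\vartheta_k(\Delta W_k+e_k)$, with $\vartheta_k$ measurable for $\mathcal G_{t_{k-1}}$. Here $e_k$ is centered and independent of $\mathcal G_{t_{k-1}}$, and $\|e_k\|_2\le\varepsilon\sqrt\delta$ with $\varepsilon\to0$ as $M\to\infty$.

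Put $\sigma_k=\delta^{-1}\mathbb E[\int_{t_{k-1}}^{t_k}\sigma\,dt\,|\,\mathcal G_{t_{k-1}}]$ and $r_k=\Delta L_k-\sigma_k\Delta B_k$. Set

$$n_k=\mathbb E[r_k^2|\mathcal G_{t_{k-1}}]^{1/2},\qquad s_k=\sqrt\delta\,|\sigma_k|,\qquad d_k=\sqrt\delta\,|\vartheta_k-\rho\sigma_k| .$$

The process with values $\sigma_k$ is the orthogonal projection of $\sigma$ onto the predictable step processes of the grid. So it converges to $\sigma$ in $L^2$. In particular $\sum_k\mathbb E[n_k^2]\to0$ and $\sum_k\mathbb E[s_k^2]\le\mathrm{Var}(L)$.

Given $\mathcal G_{t_{k-1}}$, the variable $\sigma_k\Delta B_k-\vartheta_k\Delta W_k$ is centered normal, with CVaR $\kappa_\alpha(d_k^2+\bar\rho^2s_k^2)^{1/2}$. It differs from $\Delta L_k-\theta_k\Delta X_k$ by at most $n_k+\varepsilon(d_k+s_k)$ in conditional $L^1$-norm. Comparing the minimizer with the choice $\vartheta_k=\rho\sigma_k$ gives

$$(d_k^2+\bar\rho^2s_k^2)^{1/2}\le\bar\rho s_k+C(n_k+\varepsilon s_k+\varepsilon d_k),$$

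where $C$ depends only on $\alpha$. For small $\varepsilon$, squaring and absorbing the terms in $d_k$ yields

$$d_k^2\le C'(s_kn_k+n_k^2+\varepsilon s_k^2).$$

Hence $\sum_k\mathbb E[d_k^2]\to0$. By orthogonality of martingale increments,

$$\Big\|H^M-\rho\sum_k\sigma_k\Delta W_k\Big\|_2^2\le\sum_k\mathbb E\big[(d_k+\varepsilon(d_k+s_k))^2\big]\to0 .$$

Thus $H^M\to\rho\int_0^T\sigma\,dW$ in $L^2$, and $L-H^M\to\mathbb E[L]+\bar\rho\int_0^T\sigma\,dW^\perp$.

The conditional expectation of this limit given $B$ is $\mathbb E[L]+\bar\rho^2(L-\mathbb E[L])$. Taking a conditional expectation cannot increase the CVaR, by (2.1) and Jensen's inequality. This proves (3.1). □
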